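\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Metastable States of Lossy Nonlinear Quantum Systems in the Semiclassical Limit, and the Activation Law for Shallow Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of bosonic modes with polynomial Hamiltonian and coupling operators in the limit of large photon number $1/\hbar$. We assume linear loss on every mode and moment bounds. No thermal noise is needed. Suppose that the mean-field equation has $m$ indecomposable attractors whose basins have dense union. The attractors may be non-hyperbolic or chaotic. We prove that between the times $e^{o(1)/\hbar}$ and $e^{c/\hbar}$, every density operator with $O(1/\hbar)$ photons stays exponentially close in trace norm to a mixture of $m$ metastable states. If $m=1$, there is a unique, globally exponentially stable invariant state, and the relaxation time is subexponential. If $m\geq2$, the relaxation time is at least exponential. For two stable equilibria with a common basin boundary, we prove that the exact exponent is a minimal action of the Keldysh Hamiltonian. This last result needs a convexity and shallow-barrier condition, which holds near the onset of bistability.
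\end{abstract}

\section{INTRODUCTION}
A nonlinear quantum optical network has two descriptions. One is the mean-field equation, to which classical Lyapunov theory applies. The other is the master equation for the density operator. Coherent feedback is far easier to design with the first, but its success is decided by the second.

Lyapunov criteria for the master equation were given in \cite{FR,Pan}. Emzir, Petersen and Woolley \cite{EPW,EWP} studied the stability of the set of invariant density operators in trace norm, seeking a criterion close to the classical one. They pointed out a basic mismatch: this set is convex, whereas a classical system can have several isolated equilibria. This raises the question of what the classical phase portrait says about convergence in trace norm.

The physics literature suggests an answer. A classically bistable oscillator has a single invariant state \cite{DW}, which it approaches through rare switching events. The exponent of the switching rate has been computed by formal asymptotic methods \cite{DS,DK}, in particular from trajectories of the Keldysh Hamiltonian \cite{Kam,MPK}. This mechanism is called quantum activation. The theories of metastability in \cite{MGLG,MBBC} start from an assumed separation in the spectrum of the generator. For classical diffusions, the corresponding statements are theorems of Freidlin and Wentzell \cite{FW}. Their proofs do not apply here, because the phase-space forms of the master equation have indefinite diffusion or derivatives of order above two.

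Rigorous comparisons with classical dynamics cover fixed times \cite{HL} and, given enough diffusion, times up to a negative power of $\hbar$ \cite{HRR,GZ}. We know of no general result that reaches the exponentially long times on which the invariant state is selected.

We prove two such results for small $\hbar$. Both concern polynomial systems with loss on every mode and with moment bounds (assumptions (A1) and (A2) below). Theorem~\ref{thm:meta} assumes finitely many indecomposable attractors whose basins have dense union (A3). It shows that on intermediate time scales the density operator settles in a simplex with one vertex for each attractor. Relaxation is subexponential if and only if there is only one attractor. Theorem~\ref{thm:act} proves the quantum activation law, with its exact exponent, for bistable systems under a convexity and shallow-barrier condition (A4).

The key observation is that loss acts on observables as an amplifier. Consequently, vacuum noise is nondegenerate for suitable Gaussian \emph{observables}, even where it is degenerate for states. We construct these observables from a Riccati equation. Gaussian states with evolving covariance were used in the Schr\"odinger picture in \cite{HRR}. We also use Berezin's positive quantization \cite{Ber}, the action functional of \cite{FW}, and the weighted-norm argument of \cite{HM}.

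\subsection{Notation}
The annihilation operators are $a_1,\dots,a_n$, and $N=\sum_ja_j^\dagger a_j$. A state means a density operator. The trace norm is $\|\cdot\|_1$, and $Y_\pm$ are the positive and negative parts of a self-adjoint $Y$. A finite matrix has finitely many nonzero entries in the number basis. A Schwartz operator is one with a Schwartz Weyl symbol, or equivalently with rapidly decreasing entries \cite{KKW}. Paths are piecewise $C^1$. Constants $C$ do not depend on $\hbar$, and estimates are asserted for all sufficiently small $\hbar$.

\section{Preliminaries}
This section describes the systems, their classical limit, and a positivity estimate for Gaussian observables.

\subsection{Open Quantum Systems with Many Photons}
For $x\in\mathbb R^{2n}$ put $\alpha_j(x)=(x_j+ix_{n+j})/\sqrt2$. Define quadratures $\hat x$ by $\alpha_j(\hat x)=\sqrt\hbar\,a_j$. Then $[\hat x_k,\hat x_l]=i\hbar\Omega_{kl}$ with $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Let $\Op$ denote Weyl quantization. The Hamiltonian and the finitely many coupling operators are
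\[
\mathbb H=\hbar^{-1}\Op(h),\qquad \mathbb L_k=\hbar^{-1/2}\Op(\ell_k).
\]
Here $h$ and $\ell_k$ are polynomials in $x$ and $\hbar$, and $h$ is real. Dependence on $\hbar$ allows any operator ordering. The generator is
\[
\mathcal L(X)=i[\mathbb H,X]+\sum_k\big(\mathbb L_k^\dagger X\mathbb L_k-\tfrac12\{\mathbb L_k^\dagger\mathbb L_k,X\}\big),
\]
with formal predual $\mathcal L_*$. Put $W=1+\hbar N$. Throughout, we assume the following.

\emph{(A1)} $\mathbb L_j=\sqrt\kappa\,a_j$ for $j\leq n$, with $\kappa>0$.

\emph{(A2)} On the span of the number states, $\mathcal L(W)\leq\gamma(R-W)$, where $\gamma>0$ and $R\geq1$ do not depend on $\hbar$. Also, $\mathcal L(W^k)\leq\omega_{k,\hbar}W^k$ for every $k$ and some constants $\omega_{k,\hbar}$.

Unequal loss rates and thermal noise can be included among the other couplings. The last condition ensures well-posedness, as in \cite{GMR}.

\subsection{The Classical Limit}
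Left and right multiplication by $\hat x$ act on Weyl symbols as $x\pm\frac i2\Omega\hbar\partial$. Hence $\hbar\mathcal L$ acts as a real differential operator, polynomial in $x$, $\hbar\partial$ and $\hbar$, which annihilates constants. Replacing $\hbar\partial$ by $\xi$ and setting $\hbar=0$ gives the \emph{Keldysh Hamiltonian}
\begin{align*}
\mathcal H(x,\xi)={}&i\big(h(x^+)-h(x^-)\big)\\
&+\re\sum_k\overline{\ell_k(x^-)}\big(\ell_k(x^-)-\ell_k(x^+)\big),
\end{align*}
where $x^\pm=x\pm\frac i2\Omega\xi$. Put $v_k=\Omega\nabla\ell_k$ and $\Gamma=\sum_kv_kv_k^\dagger$. Expansion in $\xi$ gives
\begin{gather*}
\mathcal H(x,\xi)=b(x)\cdot\xi+\tfrac12\xi^\top D(x)\xi+O(|\xi|^3),\\
b=\Omega\nabla h-\textstyle\sum_k\im(\bar\ell_kv_k),\qquad D=\re\Gamma .
\end{gather*}
The mean-field equation is $\dot x=b(x)$. Its Jacobian $A$ satisfies $A\Omega+\Omega A^\top=2\im\Gamma$. The channels in (A1) contribute $\frac\kappa2(I-i\Omega)$ to $\Gamma$, and the remainder $\Gamma'$ is positive semidefinite. Thus $\re\Gamma'+is\im\Gamma'\geq0$ for $|s|\leq1$. By continuity, for every ball there is $s_1\in(1,\sqrt2)$ such that on this ball
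\begin{equation}\label{eq:noise}
D+\tfrac{is}2(A\Omega+\Omega A^\top+\kappa\Omega)\geq\tfrac\kappa4I,\qquad 0\leq s\leq s_1 .
\end{equation}

The \emph{cost} of a path is $\int|\dot z-b(z)|^2dt$. Evaluating (A2) in coherent states and letting $\hbar\to0$ gives $x\cdot b\leq\gamma(R-|x|^2/2)$. By Gronwall's inequality, paths of cost at most one that start in a given ball remain in a fixed larger ball. Our assumption on the classical dynamics is the following.

\emph{(A3)} There are disjoint, compact, invariant, asymptotically stable sets $K_1,\dots,K_m$ whose basins $\mathscr B_i$ have dense union. Each $K_i$ is indecomposable: any point of it can be joined to any other by paths of arbitrarily small cost.

A set $K_i$ is indecomposable if it is the $\omega$-limit set of one of its points. This covers equilibria, limit cycles and transitive chaotic attractors. We fix points $z_i\in K_i$. By the converse Lyapunov theorem \cite{Wil}, there is a smooth $\psi_i\geq0$ on $\mathscr B_i$ which vanishes exactly on $K_i$, has compact sublevel sets, and satisfies $b\cdot\nabla\psi_i<0$ off $K_i$.

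\subsection{Gaussian Observables}
A real symmetric matrix $\Sigma$ is \emph{$s$-admissible} if $\Sigma+\frac{is}2\Omega\geq0$. We only use $s\geq1$, so a bound on $\Sigma$ gives a bound on $\Sigma^{-1}$. Put
\[
g_{z,\Sigma}(x)=e^{-(x-z)^\top\Sigma^{-1}(x-z)/2\hbar},\qquad E_{z,\Sigma}=\Op(g_{z,\Sigma}).
\]
For $1$-admissible $\Sigma$, the operator $E_{z,\Sigma}$ is a positive multiple of the Gaussian state with mean $z$ and covariance $\hbar\Sigma$. Therefore
\[
\Op_\Sigma(f)=(2\pi\hbar)^{-n}(\det\Sigma)^{-1/2}\int f(z)E_{z,\Sigma}\,dz
\]
is a positive unital map. The Weyl symbol of $\Op_\Sigma(f)$ is the convolution of $f$ with a normalized Gaussian.

The Husimi measure is $\mu_\rho(U)=\tr(\rho\Op_{I/2}(1_U))$. For fixed $f\in C_c^\infty$, a bounded change of $\Sigma$ changes $\Op_\Sigma(f)$ by $O(\hbar)$ in norm, as one sees by Fourier transformation. Put
\[
d_j(z)=a_j-\alpha_j(z)/\sqrt\hbar,\qquad N_z=\textstyle\sum_jd_j(z)^\dagger d_j(z).
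\]
Then $\int|x-z|^2d\mu_\rho=2\hbar(\tr N_z\rho+n)$.

Integration by parts shows that multiplying the Weyl symbol of $\Op_\Sigma(f)$ by $x$ amounts to applying $x-\Sigma\hbar\partial$ to $f$. Hence
\begin{equation}\label{eq:D}
\hbar\mathcal L(\Op_\Sigma f)=\Op_\Sigma(\mathcal D_\Sigma f).
\end{equation}
Here $\mathcal D_\Sigma$ is real, is polynomial in $x$, $\hbar\partial$ and $\hbar$, and annihilates constants. Its symbol at $\hbar=0$ is
\[
\mathcal H^\Sigma(x,\xi)=\mathcal H(x-\Sigma\xi,\xi).
\]
At $\xi=0$, the gradient of $\mathcal H^\Sigma$ in $\xi$ is $b$ and its Hessian is $D-A\Sigma-\Sigma A^\top$.

For a real polynomial $P(\xi)$, write $P[E_{z,\Sigma}]=\Op(P(\hbar\partial)g_{z,\Sigma})$. We have $xg_{z,\Sigma}=(z-\Sigma\hbar\partial)g_{z,\Sigma}$. Commuting the factors $x$ to the right therefore gives, for any polynomial $Q$,
\begin{equation}\label{eq:sub}
\begin{gathered}
Q(x,\hbar\partial)g_{z,\Sigma}=P(\hbar\partial)g_{z,\Sigma},\\
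P(\xi)=Q(z-\Sigma\xi,\xi)+O(\hbar).
\end{gathered}
\end{equation}
The next lemma shows that only small $\xi$ matter.

\begin{lemma}\label{lem:pos}
Let $\Sigma$ be $s$-admissible with $s>1$, and let $\varrho>0$. Put
\begin{equation}\label{eq:r}
\Xi=\{\xi:\xi^\top\Sigma\xi\leq\varrho^2\},\qquad r=\tfrac12(1-1/s)\varrho^2 .
\end{equation}
If $P\geq p$ on $\Xi$, then
\[
P[E_{z,\Sigma}]\geq(p-C\hbar)E_{z,\Sigma}-Ce^{-r/\hbar}.
\]
The constant $C$ depends only on $s$, $\varrho$ and bounds for $\Sigma$, $p$, and the degree and coefficients of $P$.
\end{lemma}
\begin{proof}
Let $\eta=1-1/s$. Covariances add under convolution, and derivatives commute with convolution. So
\begin{equation}\label{eq:split}
P[E_{z,\Sigma}]=\eta^{-n}\Op_{\Sigma/s}\big(P(\hbar\partial)g_{z,\eta\Sigma}\big).
\end{equation}
In the variable $\xi=-(\eta\Sigma)^{-1}(x-z)$, the function in parentheses is
\[
\big(P(\xi)+\hbar P_1(\xi)\big)e^{-\eta\xi^\top\Sigma\xi/2\hbar},
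\]
where $P_1$ is a polynomial with bounded coefficients. On $\Xi$ this is at least $(p-C\hbar)g_{z,\eta\Sigma}$. Off $\Xi$, both functions are $O(e^{-r/\hbar})$. Now use the positivity of $\Op_{\Sigma/s}$.
\end{proof}

Taking $P=1$ in \eqref{eq:split} shows that $E_{z,\Sigma}$ is injective and that $0\leq E_{z,\Sigma}\leq\eta^{-n}$.

\section{The Quantum Dynamical Semigroup and Its Convergence}
We construct the semigroup together with a conditioned evolution. The latter describes the event that a detector sees no photon in a displaced part of the output field. It is only a tool for the proofs.

\begin{proposition}\label{prop:semi}
There is a unique strongly continuous semigroup of quantum channels $\rho\mapsto\rho_t=\mathcal S_t\rho$ whose generator equals $\mathcal L_*$ on Schwartz operators. For every state,
\begin{equation}\label{eq:drift}
\tr W\rho_t\leq e^{-\gamma t}\tr W\rho+R.
\end{equation}
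Let $z(t)$ be a path, let $d_j=d_j(z(t))$, and let $\theta(t)\in[0,\kappa]$ be piecewise constant. There are linear maps $\rho\mapsto\tilde\rho_t$ with $\tilde\rho_0=\rho$ and $0\leq\tilde\rho_t\leq\rho_t$, with the following property. If the state $\rho$ is a finite matrix, then $\tilde\rho_t$ is a Schwartz operator and
\begin{equation}\label{eq:cond}
\tfrac d{dt}\tilde\rho_t=\mathcal L_*\tilde\rho_t-\theta\textstyle\sum_jd_j\tilde\rho_td_j^\dagger .
\end{equation}
For $\theta=0$ we have $\tilde\rho_t=\rho_t$.
\end{proposition}
\begin{proof}
Fix $\hbar$. Let $\Pi$ project onto $N\leq M$, and put $\mathcal L^M_*\rho=\Pi(\mathcal L_*\rho)\Pi$ for $\rho=\Pi\rho\Pi$. This generates a completely positive semigroup. For $\rho\geq0$ and $k\geq0$,
\[
\tr W^k(\mathcal L_*-\mathcal L^M_*)\rho=\textstyle\sum_l\tr\big(W^k(1-\Pi)\mathbb L_l\rho\mathbb L_l^\dagger\big)\geq0.
\]
So the trace does not increase. By (A2), the estimate \eqref{eq:drift} holds and all moments are bounded on bounded time intervals, uniformly in $M$.

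The couplings are polynomial, so for a large fixed $k$ we have $\|(\mathcal L_*-\mathcal L^M_*)\rho\|_1=O(M^{-1})\tr W^k\rho$. By Duhamel's formula, the truncated solutions starting from a finite matrix form a Cauchy sequence in trace norm. The moment bounds give convergence in all the norms $\|W^k\cdot W^k\|_1$. The limit therefore solves the master equation and preserves the trace. We extend $\mathcal S_t$ by continuity, and \eqref{eq:drift} follows by lower semicontinuity.

The identity $\mathcal S_t\rho-\rho=\int_0^t\mathcal S_{t'}\mathcal L_*\rho\,dt'$ passes to the limit for finite matrices, and extends to Schwartz operators by density. Uniqueness holds because the solutions just constructed stay in the Schwartz class.

Finally, $d_j$ preserves the range of $\Pi$, and
\[
\kappa a_j\rho a_j^\dagger-\theta d_j\rho d_j^\dagger=(\kappa-\theta)d_j\rho d_j^\dagger+B_j\rho+\rho B_j^\dagger
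\]
with $B_j$ affine in $a_j$. The truncation of \eqref{eq:cond} thus generates completely positive maps. By Duhamel's formula they are dominated by $e^{t\mathcal L_*^M}$. They inherit its moment bounds and converge in the same way.
\end{proof}

We write $\mathcal T_t$ for the dual of $\mathcal S_t$. For self-adjoint $Y$, put $\|Y\|_W=\|W^{1/2}YW^{1/2}\|_1$.

\begin{definition}
The \emph{relaxation time} $\tau_\hbar\in(0,\infty]$ is the infimum of the times $t$ such that $\|\mathcal S_tY\|_W\leq\frac12\|Y\|_W$ for all traceless self-adjoint $Y$.
\end{definition}

If $\tau_\hbar<\infty$, the contraction principle gives an invariant state $\rho_*$ with
\begin{equation}\label{eq:ges}
\|\rho_t-\rho_*\|_1\leq2(\tr W\rho+R)\,2^{-t/\tau_\hbar}.
\end{equation}
By density, $\rho_t\to\rho_*$ for every state, so $\rho_*$ is unique. We call \eqref{eq:ges} global exponential stability.

\begin{lemma}\label{lem:harris}
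1) For self-adjoint $Y$,
\begin{equation}\label{eq:ly}
\|\mathcal S_tY\|_W\leq3\sqrt R\,e^{-\gamma t/2}\|Y\|_W+R\|Y\|_1 .
\end{equation}
2) Let $R'\geq1$ and $p\in(0,1]$. Call $Y$ \emph{confined} if
\[
\mu_{|Y|}(|x|>64R')\leq\tfrac14\|Y\|_1 .
\]
Let $F$ be a possibly nonlinear map of a set of self-adjoint operators into itself, with
\[
\|FY\|_1\leq\|Y\|_1,\qquad\|FY\|_W\leq\tfrac14\|Y\|_W+R'\|Y\|_1 .
\]
Suppose that $\|FY\|_1\leq(1-p)\|Y\|_1$ for confined $Y$. Then
\[
\|F^jY\|_1+\tfrac p{2R'}\|F^jY\|_W\leq2(1-p/2)^j\|Y\|_W .
\]
\end{lemma}
\begin{proof}
Let $U=e^{-\gamma t}W+R$. Write $Y=Y'-Y''$ with $Y',Y''\geq0$ and $\tr U(Y'+Y'')=\|U^{1/2}YU^{1/2}\|_1$. By \eqref{eq:drift}, this number bounds $\|\mathcal S_tY\|_W$. We have $U^{1/2}=\sqrt R+BW^{1/2}$ with $\|B\|\leq e^{-\gamma t/2}$. Expanding the product gives \eqref{eq:ly}.

For the second part, let $\Pi=\Op_{I/2}(1_{|x|>64R'})$. Then $\Pi^2\leq\Pi\leq2W/(64R')^2$, so
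\[
\tr\Pi|Y|\leq\|\Pi Y\|_1\leq\|Y\|_W/(32R').
\]
If $Y$ is not confined, it follows that $\|Y\|_W>8R'\|Y\|_1$. Put $\beta=p/(2R')$. Whether or not $Y$ is confined, the hypotheses now give
\[
\|FY\|_1+\beta\|FY\|_W\leq(1-\tfrac p2)\|Y\|_1+\tfrac\beta2\|Y\|_W .
\]
Iteration completes the proof.
\end{proof}

\section{Lyapunov Operators and Metastable States}
In this section (A1)--(A3) are in force. We first turn a classical Lyapunov function into a bounded Lyapunov operator.

\begin{lemma}\label{lem:trap}
Let $v>0$, $U=\{\psi_i<v\}$ and $U'=\{\psi_i<v/2\}$. There is $c_0>0$ such that, for all states and all $t\geq0$,
\[
\mu_{\rho_t}(U^c)\leq2\mu_\rho(U'^c)+(1+t)e^{-c_0/\hbar}.
\]
\end{lemma}
\begin{proof}
Let $\phi$ be a smooth nondecreasing function of $\psi_i$ which equals $\psi_i-v$ for $\psi_i\leq3v/2$ and is constant for $\psi_i\geq2v$. Extend it by this constant. Let $\chi(y)=1/(1+e^{-y})$, so that $|\chi^{(k)}|\leq C_k\chi'$ for $k\geq1$. Put $f=\chi(\delta\phi/\hbar)$. The chain rule gives
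\[
\mathcal D_{I/2}f\leq\chi'(\delta\phi/\hbar)\,\big(\delta\,b\cdot\nabla\phi+C\delta^2+C\hbar\big).
\]
For small fixed $\delta$, this is negative where $|\psi_i-v|\leq v/2$. Elsewhere it is $O(e^{-\delta v/2\hbar})$. By \eqref{eq:D}, the operator $V=\Op_{I/2}(f)$ satisfies $\mathcal L(V)\leq e^{-\delta v/3\hbar}$. Thus
\[
\tr V\rho_t\leq\tr V\rho+te^{-\delta v/3\hbar},
\]
first for finite matrices and then for all states. It remains to note that $f\geq\frac12$ off $U$ and $f\leq e^{-\delta v/2\hbar}$ on $U'$.
\end{proof}

Lower bounds come from Gaussian observables that move along a path.

\begin{definition}
A \emph{guide} is a path $(z(t),\Sigma(t))$, $t\geq0$, bounded and with bounded derivative, for which there are $s>1$, $\varrho,\nu,T>0$ and a bounded function $q\geq0$ as follows. Every $\Sigma(t)$ is $s$-admissible. On the ellipsoid \eqref{eq:r} of $\Sigma(t)$, the polynomial
\[
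P_t(\xi)=\mathcal H^{\Sigma}(z,\xi)-\dot z\cdot\xi+\tfrac12\xi^\top\dot\Sigma\xi
\]
satisfies $P_t\geq-q(t)$ for $t<T$ and $P_t\geq\nu|\xi|^2$ for $t>T$. Finally, the \emph{price} $J=\int_0^Tq\,dt$ is less than the number $r$ in \eqref{eq:r}.
\end{definition}

\begin{lemma}\label{lem:guide}
Consider a guide, and let $0<\epsilon<r-J$. There are $\delta\in(0,\frac12)$ and $C_1$ with the following property. Fix $\mu_0>0$, and let $\rho$ be any state with $\mu_\rho(|x-z(0)|<\delta)\geq\mu_0$. Then, for at least three quarters of the times $t\in[T,T+\delta/\hbar]$, there is a state $\rho'$ with
\[
\rho_t\geq e^{-(J+\epsilon)/\hbar}\rho',\qquad\tr N_{z(t)}\rho'\leq C_1 .
\]
The numbers $\delta$ and $C_1$ depend only on $\epsilon,s,\varrho,\nu$, on bounds for $z,\Sigma,\dot\Sigma$, and on a bound for $\dot z$ after time $T$.
\end{lemma}
\begin{proof}
Write $E_t=E_{z(t),\Sigma(t)}$. By \eqref{eq:sub},
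\begin{align*}
\hbar\big(\dot E_t+\mathcal L(E_t)\big)&=(P_t+O(\hbar))[E_t],\\
\hbar\textstyle\sum_jd_j^\dagger E_td_j&=(Q_t+O(\hbar))[E_t],
\end{align*}
where $Q_t$ is a quadratic form with bounded coefficients. Choose $\theta_0\in(0,\kappa]$ with $\theta_0Q_t\leq\nu|\xi|^2$. Use \eqref{eq:cond} with $\theta=0$ before time $T$ and $\theta=\theta_0$ afterwards.

Suppose first that $\rho$ is a finite matrix. Put $y(t)=\tr E_t\tilde\rho_t$, and set $q=0$ after time $T$. Lemma~\ref{lem:pos} gives
\[
\dot y\geq-(q/\hbar+C)y-C\hbar^{-1}e^{-r/\hbar}.
\]
After time $T$, the constant depends only on the listed data. Its value before $T$ contributes only a fixed factor.

Let $f$ be a smooth cutoff which equals one on the $\delta$-ball about $z(0)$ and vanishes off the $2\delta$-ball. By \eqref{eq:split}, $E_0\geq e^{-C\delta^2/\hbar}\Op_{\Sigma(0)/s}(f)$. Hence $y(0)\geq\frac12\mu_0e^{-C\delta^2/\hbar}$. Put $T'=T+\delta/\hbar$ and integrate the differential inequality. Since $J+\epsilon<r$, a small choice of $\delta$ gives
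\[
y(T')\geq e^{-(J+\epsilon/2)/\hbar}.
\]

The trace $\pi(t)=\tr\tilde\rho_t$ is nonincreasing and $E_t$ is bounded. So $\pi\geq e^{-(J+\epsilon)/\hbar}$ on $[0,T']$. After time $T$ we have $\dot\pi=-\theta_0\tr N_{z(t)}\tilde\rho_t$. Therefore
\[
\theta_0\int_T^{T'}\frac{\tr N_{z(t)}\tilde\rho_t}{\pi(t)}\,dt\leq\log\frac1{\pi(T')}\leq\frac r\hbar .
\]
Both estimates extend to general $\rho$ by approximation and Fatou's lemma. Markov's inequality gives the claim with $\rho'=\tilde\rho_t/\pi(t)$ and $C_1=4r/(\theta_0\delta)$.
\end{proof}

The next lemma supplies cheap guides. Its Riccati equation is where the vacuum noise enters.

\begin{lemma}\label{lem:riccati}
Let $x\in\overline{\mathscr B_i}$ and $\epsilon>0$. For every sufficiently large $T$ there is a guide of price at most $\epsilon$ with $z(0)=x$, $z(T)=z_i$, and $\dot z=b(z)$ after time $T$. The numbers $s,\varrho,\nu$ and the bounds listed in Lemma~\ref{lem:guide} depend only on a bound for $|x|$.
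\end{lemma}
\begin{proof}
We first find a path of arbitrarily small cost. A small move of an endpoint changes the cost only slightly. By (A3) and compactness, all points near $K_i$ can therefore be joined to $z_i$ at small cost within some time $T_0$. Move from $x$ into $\mathscr B_i$ at small cost, follow the flow until time $T-T_0$, and then go to $z_i$. Rescale time linearly so that the duration is exactly $T$. This at most doubles the cost and adds $O(T_0^2/T)$. Continue along the orbit of $z_i$. The whole path lies in a fixed ball, on which \eqref{eq:noise} holds. Put $s=s_1$.

Along the path, solve
\begin{equation}\label{eq:ric}
-\dot\Sigma=-A\Sigma-\Sigma A^\top+D-\tfrac\kappa4\Sigma^2
\end{equation}
backwards from $\Sigma=I$ at a large terminal time. Let $\Theta=\frac{is}2\Omega$. We claim that $\Sigma+\Theta$ stays positive definite. Otherwise there is a first time, going backwards, at which it has a unit null vector $v$. At that time $\Sigma\geq0$ and $\Sigma v=-\Theta v$. By \eqref{eq:noise},
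\begin{align*}
-v^\dagger\dot\Sigma v={}&v^\dagger(D+A\Theta+\Theta A^\top+\kappa\Theta)v\\
&+\kappa v^\dagger\Sigma v-\kappa s^2/16\ \geq\ \kappa/8 .
\end{align*}
So $v^\dagger(\Sigma+\Theta)v$ is increasing in backward time, which is a contradiction.

The quadratic term in \eqref{eq:ric} bounds the largest eigenvalue of $\Sigma$, independently of the terminal time. A subsequential limit is a bounded $s$-admissible solution on $[0,\infty)$. For this solution,
\[
P_t(\xi)=(b-\dot z)\cdot\xi+\tfrac\kappa8|\Sigma\xi|^2+O(|\xi|^3).
\]
For small $\varrho$ and $\nu$, this is at least $(b-\dot z)\cdot\xi+\nu|\xi|^2$ on $\Xi$. We may thus take $q=|\dot z-b|^2/(4\nu)$, and the price is the cost divided by $4\nu$.
\end{proof}

Two states that are localized at the same point soon overlap.

\begin{lemma}\label{lem:overlap}
Given $C_1$, there are $t_1,c_1>0$ such that
\[
\|\mathcal S_{t_1}(\rho-\rho')\|_1\leq2(1-c_1)
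\]
whenever $z\in K_i$ and the states satisfy $\tr N_z\rho\leq C_1$ and $\tr N_z\rho'\leq C_1$.
\end{lemma}
\begin{proof}
Let $z(t)$ be the orbit of $z$, and let $\dot\Phi=A\Phi$ along it, with $\Phi_0=I$. Define
\[
t_1=\kappa^{-1}\log(1+2s_1),\qquad\Sigma=\int_0^{t_1}\Phi^{-1}D\Phi^{-\top}dt .
\]
The function $s(t)=\frac12(e^{\kappa(t_1-t)}-1)$ falls from $s_1$ to $0$ and satisfies $\dot s+\kappa s=-\kappa/2$. Integrating the derivative of $s\,\Phi^{-1}\Omega\Phi^{-\top}$ shows that $\Sigma+\frac{is_1}2\Omega$ equals
\[
\int_0^{t_1}\Phi^{-1}\Big[D+\tfrac{is}2(A\Omega+\Omega A^\top+\kappa\Omega)+\tfrac{i\kappa}4\Omega\Big]\Phi^{-\top}dt .
\]
By \eqref{eq:noise}, $\Sigma$ is $s_1$-admissible.

Use the moving coordinate $y=(x-z(t))/\sqrt\hbar$. Both initial states then lie in the set $\{\tr N\rho\leq C_1\}$, which is compact in trace norm and independent of $\hbar$. Suppose first that they are fixed finite matrices in this set. For a Wigner function $w$, the master equation reads
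\[
\partial_tw=-\nabla\cdot(Ay\,w)+\tfrac12\nabla\cdot D\nabla w+\sqrt\hbar\,\mathcal Rw,
\]
where $\mathcal R$ is a polynomial in $y$ and $\partial_y$ with bounded coefficients. Let $w_t,w_t'$ be the solutions without the last term. They are Schwartz functions. By Duhamel's formula, their operators are within $O(\sqrt\hbar)$ of $\rho_t,\rho_t'$ in trace norm, uniformly in $z$ and $t\leq t_1$.

The function $w_{t_1}$ is the push-forward under $\Phi_{t_1}$ of $w_0*G$, where $G$ is the centered Gaussian density with covariance $\Sigma$. Hence
\[
\int w_{t_1}w_{t_1}'=|\det\Phi_{t_1}|^{-1}\int(w_0*G)(w_0'*G).
\]
Each convolution is, at every point, the expectation of a positive injective Gaussian observable. By compactness, it is bounded below on $|y|\leq1$, uniformly over $z$ and over the whole compact set of states.

Approximating that set by a finite net of finite matrices, we obtain $\tr(\rho_{t_1}\rho_{t_1}')\geq c'>0$ for all the states considered. The Fuchs--van de Graaf inequality gives $\|\rho_{t_1}-\rho_{t_1}'\|_1\leq2\sqrt{1-c'}$.
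\end{proof}

We now define the metastable states. Let $U_i=\{\psi_i<1\}$, and let $|z_i\rangle$ be the coherent state at $z_i$. Fix $c>0$ so small that Lemma~\ref{lem:trap} holds for $v=1$ with $c_0=8c$, and that $|z_i\rangle$ has Husimi mass at most $e^{-8c/\hbar}$ outside $\{\psi_i<\frac12\}$. Let $\sigma_i$ be the average of $\mathcal S_t(|z_i\rangle\langle z_i|)$ over $0\leq t\leq e^{4c/\hbar}$. Then $\tr W\sigma_i\leq C$ and
\begin{equation}\label{eq:sigma}
\mu_{\sigma_i}(U_i^c)\leq2e^{-4c/\hbar},\qquad\|\mathcal S_t\sigma_i-\sigma_i\|_1\leq2te^{-4c/\hbar}.
\end{equation}

\begin{lemma}\label{lem:capture}
Let $X\subset\overline{\mathscr B_i}$ be compact and let $0<\epsilon<c$. There is a neighborhood $O$ of $X$ with the following property. Fix $\mu_0>0$. If $\mu_\rho(O)\geq\mu_0$ and $e^{\epsilon/\hbar}\leq t\leq e^{c/\hbar}$, then there is a state $\rho''$ with
\[
\rho_t\geq e^{-\epsilon/\hbar}\rho'',\qquad\|\rho''-\sigma_i\|_1\leq\tfrac12 .
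\]
\end{lemma}
\begin{proof}
Enlarge $X$ so that it contains $\overline{U_i}$. Apply Lemmas~\ref{lem:guide} and~\ref{lem:riccati} with total exponent at most $\epsilon/2$. The radius $\delta$ is independent of the starting point in $X$ and of $T$. Cover $X$ by finitely many $\delta$-balls centered in $X$, let $O$ be their union, and choose guides from their centers with a common $T$. After time $T$, all these guides follow the same orbit $z(t)$ in $K_i$.

A state with a fixed positive mass in $O$ has a fixed positive mass in one of the balls. For three quarters of the times in $[T,T+\delta/\hbar]$, its evolution therefore dominates $p\rho'$, where
\[
p=e^{-\epsilon/2\hbar},\qquad\tr N_{z(t)}\rho'\leq C_1 .
\]
Two such states have a good time in common. By Lemma~\ref{lem:overlap}, their distance at time $1/\hbar$ is at most $2(1-c_1p)$.

Take such a $\rho'$ for the given $\rho$, and put $Y_t=\mathcal S_t(\rho'-\sigma_i)$. Let $\Pi=\Op_{I/2}(1_{U_i^c})$. Lemma~\ref{lem:trap} and \eqref{eq:sigma} give, for $t\leq e^{c/\hbar}$,
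\begin{align*}
\tr\Pi|Y_t|&\leq\|\Pi Y_t\|_1\\
&\leq(\tr\Pi\mathcal S_t\rho')^{1/2}+(\tr\Pi\mathcal S_t\sigma_i)^{1/2}=o(1).
\end{align*}
While $\|Y_t\|_1\geq\frac14$, both normalized parts $(Y_t)_\pm$ thus have mass at least $\frac12$ in $U_i\subset O$. Hence
\[
\|Y_{t+1/\hbar}\|_1\leq(1-c_1p)\|Y_t\|_1 .
\]
After a time $C/(\hbar p)=o(e^{\epsilon/\hbar})$, the norm is at most $\frac14$, and it remains so. By \eqref{eq:sigma}, the evolution of $\rho'$ is then within $\frac12$ of $\sigma_i$ up to time $e^{c/\hbar}$. We take this evolved state as $\rho''$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:meta}
Assume (A1)--(A3). There are $c>0$ and, for small $\hbar$, states $\sigma_1,\dots,\sigma_m$ and operators $M_i\geq0$ with $\sum_iM_i=1$ such that the following hold.
\begin{enumerate}
\item For every neighborhood $U$ of $K_i$, $\mu_{\sigma_i}(U)\to1$ as $\hbar\to0$.
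\item Let $0<\epsilon<c$. If $\hbar$ is small enough, then for all states $\rho$ and all $t\in[e^{\epsilon/\hbar},e^{c/\hbar}]$,
\[
\Big\|\rho_t-\sum_{i=1}^m\tr(M_i\rho)\,\sigma_i\Big\|_1\leq e^{-c/\hbar}\tr W\rho .
\]
\item If $m=1$, then for each $\epsilon>0$ we have $\tau_\hbar\leq e^{\epsilon/\hbar}$ for small $\hbar$. In particular, there is then a unique invariant state, and it is globally exponentially stable in the sense of \eqref{eq:ges}.
\item If $m\geq2$, then $\tau_\hbar\geq e^{c/\hbar}$ for small $\hbar$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the second part. Let $R'$ be a bound for $R+\max_i\tr W\sigma_i$. Put $T=e^{\epsilon/3\hbar}$ and $p=1/T$. We define a map $F$ to which Lemma~\ref{lem:harris} applies. If $Y$ is zero or not confined, set $FY=\mathcal S_TY$.

Let $Y\neq0$ be confined, with $\tr Y_+\geq\tr Y_-$, say. The state $Y_+/\tr Y_+$ has mass at least $\frac12$ in the ball $|x|\leq64R'$. The sets $\overline{\mathscr B_i}$ cover this ball. So Lemma~\ref{lem:capture} gives an index $i$ and a state $\rho''$ with
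\[
\mathcal S_TY_+\geq\beta\rho'',\quad\beta=p\tr Y_+,\quad\|\rho''-\sigma_i\|_1\leq\tfrac12 .
\]
Set $FY=\mathcal S_TY-\beta\sigma_i$, with the opposite sign of $\beta$ if $Y_-$ is the larger part. Then
\[
\|FY\|_1\leq\|Y\|_1-|\beta|/2\leq(1-p/4)\|Y\|_1 .
\]
By \eqref{eq:ly}, the remaining hypothesis of Lemma~\ref{lem:harris} also holds.

The iterates $Y_l=F^l\rho$ therefore satisfy $\|Y_l\|_1\leq2(1-p/8)^l\tr W\rho$. Write $Y_{l+1}=\mathcal S_TY_l-\beta_l\sigma_{i_l}$. Since $|\beta_l|\leq p\|Y_l\|_1$, we have $\sum_l|\beta_l|\leq16\tr W\rho$. With $j=\lfloor t/T\rfloor$,
\[
\rho_t=\mathcal S_{t-jT}Y_j+\sum_{l<j}\beta_l\,\mathcal S_{t-(l+1)T}\sigma_{i_l}.
\]
For $t\geq e^{\epsilon/\hbar}$, the number $(1-p/8)^j$ is doubly exponentially small. Let $\beta^{(i)}$ be the sum of all $\beta_l$ with $i_l=i$. By \eqref{eq:sigma},
\begin{equation}\label{eq:mix}
\Big\|\rho_t-\sum_i\beta^{(i)}\sigma_i\Big\|_1\leq Ce^{-3c/\hbar}\tr W\rho
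\end{equation}
on the stated time interval.

Partition $\mathbb R^{2n}$ into Borel sets $Z_i\supset U_i$, and put $M_i=\mathcal T_{t_*}(\Op_{I/2}1_{Z_i})$ with $t_*=e^{c/\hbar}$. Test \eqref{eq:mix} at time $t_*$ against $\Op_{I/2}1_{Z_i}$. By \eqref{eq:sigma},
\[
|\beta^{(i)}-\tr M_i\rho|\leq Ce^{-3c/\hbar}\tr W\rho .
\]
This proves the second part.

For the first part, Lemma~\ref{lem:trap} gives $\langle z_i|M_i|z_i\rangle\to1$. So the evolution of $|z_i\rangle$ at time $e^{\epsilon/\hbar}$ is within $o(1)$ of $\sigma_i$. Apply Lemma~\ref{lem:trap} again, with a sublevel set inside $U$ and with $\epsilon$ smaller than the corresponding $c_0$.

If $m=1$, the second part gives $\|\mathcal S_tY\|_1\leq e^{-c/\hbar}\|Y\|_W$ for traceless $Y$ and $t=e^{\epsilon/\hbar}$. Two applications of \eqref{eq:ly} then give $\|\mathcal S_{2t}Y\|_W\leq\frac12\|Y\|_W$. Since $\epsilon$ is arbitrary, the third part follows.

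If $m\geq2$, then \eqref{eq:sigma} gives $\|\mathcal S_t(\sigma_1-\sigma_2)\|_1\geq1$ at $t=e^{2c/\hbar}$. By \eqref{eq:ges}, $\tau_\hbar\geq t/C$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:meta} resolves the mismatch noted in \cite{EPW}. The isolated classical attractors reappear as the vertices of a convex set, which behaves like the set of invariant states for an exponentially long time. Assumption (A1) cannot be dropped. Without linear loss, the two-photon system of \cite[Example 2]{EPW} preserves superpositions of its two attractors.
\end{remark}

\section{The Activation Law for Bistable Systems}
We call a system \emph{bistable} if (A1)--(A3) hold with $m=2$, $K_i=\{z_i\}$ and $\partial\mathscr B_1=\partial\mathscr B_2$. For such systems we now identify the exponent of $\tau_\hbar$ when the barrier is shallow.

Choose $s>1$, $\varrho>0$ and $s$-admissible matrices $\Sigma_1,\Sigma_2$. Let $\Xi_i$ and $r$ be as in \eqref{eq:r}, and write $\mathcal H_i=\mathcal H^{\Sigma_i}$. Define the Lagrangian, the minimal action and the barrier by
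\begin{gather*}
\Lambda_i(x,v)=\max_{\xi\in\Xi_i}\big(\xi\cdot v-\mathcal H_i(x,\xi)\big)\geq0,\\
S_i(x)=\inf\int\Lambda_i(z,\dot z)\,dt,\qquad\Delta=\min_{i}\inf_{x\notin\mathscr B_i}S_i(x).
\end{gather*}
The infimum in $S_i$ is over paths of any duration from $z_i$ to $x$. The functions $S_i$ are locally Lipschitz. Let $X_i$ be the closure of $\{S_i<\Delta\}$. We assume that the choices can be made so that the following holds.

\emph{(A4)} $\Delta<r$, each $X_i$ is compact, and $\nabla_\xi^2\mathcal H_i>0$ on $X_i\times\Xi_i$.

We will use one simple fact several times. On a shell $\{v\leq\psi_i\leq v'\}$ with $v>0$, a small multiple $\xi=\delta\nabla\psi_i$ lies in $\Xi_i$ and satisfies $\mathcal H_i(x,\xi)<0$. Hence
\begin{equation}\label{eq:shell}
\int\Lambda_i\,dt\geq\delta(v'-v)
\end{equation}
for every path that crosses the shell outwards. In particular, $\Delta>0$.

The next lemma constructs a Lyapunov operator with the optimal exponent.

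\begin{lemma}\label{lem:sharp}
Assume (A4), and let $0<\epsilon<\Delta/7$. There is a smooth $f$ with $0\leq f\leq1$ such that
\[
\mathcal L(\Op_{\Sigma_i}f)\leq e^{-(\Delta-7\epsilon)/\hbar}.
\]
Moreover, $f=1$ off a fixed compact subset of $\mathscr B_i$, and $f\to0$ uniformly near $z_i$ as $\hbar\to0$.
\end{lemma}
\begin{proof}
We drop the index on $S,\Lambda,\Sigma,\Xi$. Where $S$ is differentiable, $\nabla S\cdot v\leq\Lambda(x,v)$ for all $v$. By convex duality, $\nabla S\in\Xi$ and $\mathcal H_i(x,\nabla S)\leq0$ almost everywhere on $\{S<\Delta\}$. By Jensen's inequality, a mollification of $S$ has the same properties on compact subsets, with an arbitrarily small error in the second.

Form a convex combination of such a mollification with a small multiple of $\psi_i$. Give the latter a small weight, and then make the mollification fine. We obtain a smooth $\psi$ and $c_2>0$ such that $|\psi-S|<\epsilon$ on $O=\{S<\Delta-\epsilon\}$, and
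\[
\nabla\psi\in\Xi,\qquad\mathcal H_i(x,\nabla\psi)\leq-c_2
\]
on $\{\epsilon\leq S\leq\Delta-\epsilon\}$. This set contains the compact band $B=\{x\in O:2\epsilon\leq\psi\leq\Delta-3\epsilon\}$. By convexity, on $B$ we have
\begin{equation}\label{eq:strict}
b\cdot\nabla\psi\leq-c_2,\qquad\mathcal H_i(x,k\nabla\psi)\leq-c_2k\quad(0\leq k\leq1).
\end{equation}

Let $\phi=u(\psi)$ on $O$, where $u$ is smooth and
\[
0<u'\leq1,\qquad u(2\epsilon)\leq-(\Delta-6\epsilon),\qquad u(\Delta-3\epsilon)>0.
\]
We also require $u'\leq\delta$ where $u\geq-\eta$. Here $\delta$ is chosen below, and $\eta>0$ is then taken small. Let $\chi$ be smooth and nondecreasing, with $\chi''\leq\chi'$, $\chi(y)=e^y$ for $y\leq-1$, and $\chi(y)=1$ for $y\geq1$. Put $f=\chi(\phi/\hbar)$ on $O$ and $f=1$ elsewhere.

Apply Taylor's formula in $\xi$ to the symbol of $\mathcal D_\Sigma$, and move derivatives to the left of the coefficients. This gives
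\[
\mathcal D_\Sigma f=(b+O(\hbar))\cdot\hbar\nabla f+\sum_{j,k,\beta}(\hbar\partial)^\beta\big(G_{jk\beta}\,\hbar^2\partial_j\partial_kf\big).
\]
The matrix $G(x,\xi)$ with entries $\sum_\beta G_{jk\beta}(x)\xi^\beta$ is
\[
G=\int_0^1(1-t)\nabla_\xi^2\mathcal H_i(x,t\xi)\,dt+O(\hbar).
\]
It is uniformly positive definite on $X_i\times\Xi$. Let $\vartheta\in[0,1]$ be a smooth function of $\phi$ which vanishes for $\phi\leq-\eta$ and equals one for $\phi\geq-\eta/2$. Split
\[
\hbar^2\nabla^2f=\chi''\nabla\phi\nabla\phi^\top+\hbar\chi'\nabla^2\phi
\]
into its products with $1-\vartheta$ and with $\vartheta$.

On the support of $1-\vartheta$ we have $f=\chi'=e^{\phi/\hbar}$. So the first piece contributes the function
\[
\chi'\big[(1-\vartheta)\big(\mathcal H_i(x,\nabla\phi)-b\cdot\nabla\phi\big)+O(\hbar)\big].
\]
The quantization of the second piece is
\[
\frac{(\det\Sigma)^{-1/2}}{(2\pi\hbar)^n}\int\vartheta\sum_{j,k}\hbar^2\partial_j\partial_kf\;G_{jk}(z,\cdot)[E_{z,\Sigma}]\,dz .
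\]
For $z\in X_i$ and real unit vectors $e$, Lemma~\ref{lem:pos} gives
\[
-Ce^{-r/\hbar}\leq(e^\top Ge)[E_{z,\Sigma}]\leq C_0E_{z,\Sigma}+Ce^{-r/\hbar},
\]
with $C_0$ independent of $\phi$. Use the lower bound where $\chi''\leq0$, and the upper bound where $0<\chi''\leq\chi'$. Adding the pieces, we obtain
\[
\hbar\mathcal L(\Op_\Sigma f)\leq\Op_\Sigma(\chi'\Psi)+C\hbar^{-n}e^{-r/\hbar},
\]
where
\[
\Psi=(1-\vartheta)\mathcal H_i(x,\nabla\phi)+\vartheta\big(b\cdot\nabla\phi+C_0|\nabla\phi|^2\big)+C\hbar .
\]

Choose $\delta$ with $C_0\delta|\nabla\psi|^2\leq c_2/2$ on $B$. By \eqref{eq:strict}, $\Psi\leq-c_2u'/2+C\hbar<0$ on $B$. Where $\psi<2\epsilon$ we have $\chi'\leq e^{-(\Delta-6\epsilon)/\hbar}$, and at all other points $\chi'=0$. Since $r>\Delta$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:act}
Let a bistable system satisfy (A4). For small $\hbar$ it has a unique invariant state, which is globally exponentially stable in the sense of \eqref{eq:ges}, and
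\[
\lim_{\hbar\to0}\hbar\log\tau_\hbar=\Delta .
\]
\end{theorem}
\begin{proof}
Let $V_i=\Op_{\Sigma_i}f$ be the operator of Lemma~\ref{lem:sharp}. Starting from $|z_i\rangle$, its expectation is $o(1)$ up to the time $t=e^{(\Delta-8\epsilon)/\hbar}$. The two evolved coherent states are therefore concentrated on disjoint compact sets. A smooth cutoff distinguishes them, so their distance at time $t$ tends to $2$. By \eqref{eq:ges}, $\tau_\hbar\geq t/C$.

For the upper bound, suppose that the minimum defining $\Delta$ is attained for $i=1$. Take paths from $z_1$ to $\mathscr B_1^c$ with action below $\Delta+1/k$. Let $y_k\in X_1$ be a point at which the action has reached $\Delta-1/k$, and let $y$ be a limit point of the $y_k$. The rest of each path has action at most $2/k$, so \eqref{eq:shell} excludes $y\in\mathscr B_1$. Thus $y$ belongs to the compact set $X=X_1\cap\partial\mathscr B_1$, and $S_1(y)\leq\Delta$.

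By convexity, $\Lambda_1(x,b(x))=0$ on $X_1$. So $\{S_1<\Delta\}$ is forward invariant, and hence so are $X_1$ and $X$. Join $z_1$ to $y$ with action at most $\Delta+\epsilon$, and continue along the orbit of $y$. With the constant matrix $\Sigma_1$ and $q=\Lambda_1(z,\dot z)$, this is a guide if $\Delta+2\epsilon<r$. Indeed, on the orbit of $y$, (A4) gives $\mathcal H_1-b\cdot\xi\geq\nu|\xi|^2$.

Put $T=e^{\epsilon/\hbar}$ with $\epsilon<c$, and let $\rho$ have mass at least $\frac12$ in the ball $|x|\leq64R$. We claim that
\begin{equation}\label{eq:minor}
\begin{gathered}
\rho_{3T}\geq p\rho'',\qquad p=e^{-(\Delta+4\epsilon)/\hbar},\\
\|\rho''-\sigma_2\|_1\leq\tfrac12
\end{gathered}
\end{equation}
for some state $\rho''$. If half of this mass lies in $\overline{\mathscr B_2}$, the claim is Lemma~\ref{lem:capture}. Otherwise we use three steps.

First, Lemma~\ref{lem:capture} gives, at time $T$, a component of weight $e^{-\epsilon/\hbar}$ that is within $\frac12$ of $\sigma_1$. By Theorem~\ref{thm:meta}, this component has mass at least $\frac12$ in any fixed neighborhood of $z_1$. Second, Lemma~\ref{lem:guide} extracts from it, within time $1/\hbar$, a component of relative weight $e^{-(\Delta+2\epsilon)/\hbar}$ that is localized at a point of $X$. Third, $X\subset\overline{\mathscr B_2}$, so Lemma~\ref{lem:capture} applies for the remaining time. This proves \eqref{eq:minor}.

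Apply \eqref{eq:minor} to both normalized parts of a traceless $Y$ that is confined with $R'=R$. We get $\|\mathcal S_{3T}Y\|_1\leq(1-p/2)\|Y\|_1$. Lemma~\ref{lem:harris} with $F=\mathcal S_{3T}$ yields
\[
\tau_\hbar\leq CTp^{-1}\log(1/p).
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The map $(x,\xi)\mapsto(x-\Sigma\xi,\xi)$ is canonical, and it preserves $\int\xi\cdot dx$ along curves whose endpoints have $\xi=0$. Trajectories between equilibria thus have the same action for $\mathcal H_i$ as for the Keldysh Hamiltonian. Terms of all orders in $\xi$ enter $\Delta$; no diffusion approximation is made.
\end{remark}

Condition (A4) is automatic near the onset of bistability.

\begin{proposition}\label{prop:onset}
Let the coefficients of $h$ and $\ell_k$ depend continuously on a parameter $\lambda\geq\lambda_0$, with fixed degrees and fixed $\kappa$. Suppose that $z_0$ is an asymptotically stable equilibrium for $\lambda=\lambda_0$. Suppose also that the system is bistable for $\lambda>\lambda_0$, with $z_1,z_2\to z_0$ as $\lambda\downarrow\lambda_0$. Then (A4) holds for all $\lambda>\lambda_0$ close to $\lambda_0$.
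\end{proposition}
\begin{proof}
Freeze $A$ and $D$ at $(z_0,\lambda_0)$, and average the bounded solution of \eqref{eq:ric} over a long time interval. The average $\Sigma$ is $s_1$-admissible and satisfies $D-A\Sigma-\Sigma A^\top>0$. Take $\Sigma_1=\Sigma_2=\Sigma$. By continuity, there are $\varrho>0$ and a closed ball $B$ about $z_0$ such that $\nabla^2_\xi\mathcal H^\Sigma>0$ on $B\times\Xi$ for $\lambda$ near $\lambda_0$.

Apply \eqref{eq:shell} to a shell inside $B$, using a Lyapunov function of $z_0$ for $\lambda=\lambda_0$. The estimate persists for nearby $\lambda$. So $S_i$ has a fixed positive lower bound outside $B$. On the other hand, $\Delta\leq C|z_1-z_2|\to0$. Hence $X_i\subset B$ and $\Delta<r$.
\end{proof}

\subsection{Examples}
\begin{example}
Consider a driven Kerr or Bose--Hubbard network with only the couplings $\sqrt\kappa\,a_j$. Its Hamiltonian is a polynomial commuting with $N$, plus the drive $\hbar^{-1/2}\sum_j(\bar f_ja_j+f_ja_j^\dagger)$. Then
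\[
\mathcal L(W)\leq-\tfrac\kappa2\hbar N+2|f|^2/\kappa .
\]
Loss decreases $W^k$, and the commutator of a linear Hamiltonian with $W^k$ is bounded by a multiple of $W^k$. So (A2) holds, and Theorem~\ref{thm:meta} applies whenever the mean-field equation satisfies (A3). In particular, if a classical Lyapunov argument shows that an equilibrium is globally asymptotically stable, then the quantum network is globally exponentially stable for small $\hbar$. Its invariant state need not be known.
\end{example}

\begin{example}
Add linear loss to the two-photon system of \cite[Example 2]{EPW}. That is, take $\mathbb H=0$, $\mathbb L_1=\sqrt2\,a$ and $\mathbb L_2=\sqrt\hbar\,(a^2-\lambda/\hbar)$. The generator consists of one- and two-photon loss and a quadratic Hamiltonian, and
\[
\mathcal L(N)=-2N-2\hbar N(N-1)+\lambda(a^2+a^{\dagger2}).
\]
This gives (A2). The mean-field equation $\dot\alpha=-\alpha-\bar\alpha(\alpha^2-\lambda)$ is a gradient flow. For $\lambda=1$, $|\alpha|$ decreases to zero. For $\lambda>1$, the origin is a saddle, and the right and left half-planes are the basins of $\pm\alpha_0$, where $\alpha_0=\sqrt{\lambda-1}$. So Proposition~\ref{prop:onset} applies. We show that, for fixed $\lambda>1$ sufficiently close to $1$,
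\begin{equation}\label{eq:dk}
\lim_{\hbar\to0}\hbar\log\tau_\hbar=2(\lambda-1-\log\lambda).
\end{equation}
This is the exponent predicted by Drummond and Kinsler \cite{DK}.

With $\zeta=(\xi_1+i\xi_2)/(2\sqrt2)$ and $u=\alpha-\zeta$, we have
\[
\mathcal H=-4\re\big[\zeta\big(\bar u+\alpha(\bar u^2-\lambda)\big)\big].
\]
Let $w(\alpha)$ be the holomorphic solution of $w+\alpha(w^2-\lambda)=0$ near $\alpha=0$. Put $S=2|\alpha|^2-4\re\int_0^\alpha w$. For $\xi=\nabla S$ we get $u=\bar w$, so $\mathcal H(x,\nabla S)=0$. The critical points of $S$ are the equilibria.

For $\lambda=1$, the Hessian of $S$ at the origin is positive semidefinite. So $z=x+\Sigma\nabla S(x)$ is a coordinate on a small ball $B$, uniformly for $\lambda$ near $1$. The function $\hat S(z)=S+\frac12\nabla S^\top\Sigma\nabla S$ has gradient $\nabla S(x)$ and solves $\mathcal H^\Sigma(z,\nabla\hat S)=0$. Shrink $B$ so that $\nabla\hat S\in\Xi$ and $\mathcal H^\Sigma$ is strictly convex in $\xi$ there. Then
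\[
\Lambda(z,v)\geq\nabla\hat S\cdot v,
\]
with equality for $v_*=\nabla_\xi\mathcal H^\Sigma(z,\nabla\hat S)$. By strict convexity, $\hat S$ decreases along $b$ and increases along $v_*$, except at the equilibria.

The basin boundary flows to the origin, so $\hat S\geq\hat S(0)=0$ on it. Paths of small action stay in $B$ by \eqref{eq:shell}. Hence $\Delta\geq-S(\alpha_0)$.

Conversely, $\hat S>0$ on $\partial B$ for $\lambda=1$, and thus for nearby $\lambda$. A point near the origin on its unstable manifold has $\hat S<0$. Its backward $v_*$-orbit therefore stays in $B$ and tends to $\alpha_0$ or $-\alpha_0$. The action of this orbit is the increase of $\hat S$ along it. Letting the point approach the origin gives $\Delta=-S(\alpha_0)$.

Finally, $\alpha=w/(\lambda-w^2)$ and $w(\alpha_0)=\alpha_0$. Integration by parts gives
\[
\Delta=2\alpha_0^2-4\int_0^{\alpha_0}\frac{w\,dw}{\lambda-w^2}=2(\lambda-1-\log\lambda),
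\]
and \eqref{eq:dk} follows from Theorem~\ref{thm:act}.
\end{example}

\section{Conclusion}
Under (A1)--(A3) and for small $\hbar$, the classical attractors determine the metastable states of the quantum system in trace norm. Their number decides whether relaxation takes subexponential time. For bistable systems satisfying (A4), the exponent of the relaxation time is a minimal action of the Keldysh Hamiltonian.

For deep barriers we have proved only the exponential lower bound, and we have not shown that $\tau_\hbar$ is finite. The exponent in that regime, the prefactor of the activation law, and networks with undamped modes are not treated here.

\end{document}
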